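\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Smooth Nash equilibria in scalar discrete-time\\ linear quadratic games are generically linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known counts of Nash equilibria in infinite-horizon discrete-time linear quadratic (LQ) games assume that the agents use linear feedback. This paper studies what happens without that assumption, for undiscounted scalar games with $N\ge2$ agents, positive cost weights and a nonzero state coefficient. We call a finite-cost feedback equilibrium smooth if its policies are continuous, and $C^\infty$ near the origin. With the other parameters fixed, we prove that for all but finitely many values of the state coefficient every smooth equilibrium is linear, so that there are at most $2^N-1$ of them. For two agents, the discriminant conditions of Salizzoni, Ouhamma and Kamgarpour for uniqueness, and for at most two equilibria, hold among all smooth equilibria with no exceptional values. The proof rests on a unique continuation argument for the coupled Bellman equations. Finally, $C^\infty$ cannot be replaced by any fixed finite order: for every $n$ we construct a two-agent game with exactly three smooth equilibria and a continuum of nonlinear $C^n$ equilibria.
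\end{abstract}

\section{INTRODUCTION}

Dynamic games describe agents who steer a common system toward different goals. The standard prediction of their behavior is a feedback Nash equilibrium, in which the policy of each agent is optimal against the policies of the others. How useful this prediction is depends on how many equilibria there are.

We consider this question for linear quadratic (LQ) games. With one agent, the optimal policy is linear among all policies. With several agents, the best response to linear policies is linear, but nonlinear policies might still be best responses to one another. Hence, counting the solutions of the coupled Riccati equations gives a priori only a lower bound on the number of feedback equilibria.

In the differential setting, this gap has been studied at length. Uniqueness holds in a class of analytic finite-horizon games \cite{PC}. On the infinite horizon, uniqueness is investigated in \cite{Lockwood}, and continua of nonlinear equilibria of scalar LQ games are found in \cite{TM,Rowat}. In that setting the Bellman equations are ordinary differential equations.

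In discrete time, nonlinear equilibria are known to arise when the agents remember past states \cite{Basar}. For memoryless policies on the infinite horizon, the available counts concern linear feedback. Scalar two-agent games are analyzed graphically in \cite{NMSM}. Using a Gr\"obner basis, Salizzoni, Ouhamma and Kamgarpour \cite{SOK} show that these games have between one and three linear equilibria, and they give discriminant conditions for at most two and for exactly one. Nortmann, Sassano and Mylvaganam \cite{NSM} treat $N$ agents, with up to $2^N-1$ linear equilibria. Cavalagli, Bemporad and Zanon \cite{CBZ} add discounting, and point out that linearity is a structural restriction of their analysis. The difficulty in lifting it is that the Bellman equations relate the unknown value functions at two different states, one of which depends on the unknowns.

\textbf{Contribution:} We study undiscounted scalar games with positive weights, and finite-cost equilibria whose policies are continuous, and $C^\infty$ near the origin. We call these equilibria smooth. No symmetry or growth condition is imposed.
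\begin{itemize}
\item For any number of agents, we prove that every smooth equilibrium is linear, except possibly for finitely many values of the state coefficient.
\item For two agents, we prove that both discriminant conditions of \cite{SOK} remain valid for smooth equilibria, for every nonzero state coefficient.
\item We show with two-agent examples that the regularity at the origin matters:
\begin{itemize}
\item the bound of three equilibria fails for $C^n$ policies, for every finite $n$;
\item a game with a unique smooth equilibrium can have a continuum of Lipschitz equilibria.
\end{itemize}
\end{itemize}

\section{PROBLEM STATEMENT}

\textbf{Notations.} We write $[N]=\{1,\dots,N\}$, $\one$ for the vector of ones, and $\im$ for the imaginary unit. A $C^\infty$ function is \emph{flat} if it vanishes at $0$ together with all its derivatives. The constant $C$ may change from line to line.

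\textbf{Setting.} There are $N\ge2$ agents. The state follows $x_{t+1}=ax_t+\sum_ib_iu_{i,t}$, and agent $i$ minimizes $\sum_{t\ge0}(q_ix_t^2+r_iu_{i,t}^2)$. Throughout, $a\neq0$, $b_i\ne0$ and $q_i,r_i>0$. Taking $-b_iu_i$ as the new control and rescaling the costs, we obtain
\begin{equation*}
x_{t+1}=ax_t-\sum_{i=1}^Nu_{i,t},\qquad J_i=\sum_{t=0}^\infty\left(\sigma_ix_t^2+u_{i,t}^2\right),\qquad \sigma_i=\frac{b_i^2q_i}{r_i}>0 .
\end{equation*}
A policy is a map $\gamma_i:\R\to\R$, applied as $u_{i,t}=\gamma_i(x_t)$.

\begin{definition}
The policies $(\gamma_1,\dots,\gamma_N)$ form a \emph{Nash equilibrium} if, from every initial state, all costs are finite and no agent can lower her cost with any control sequence while the others keep their policies. The equilibrium is \emph{linear} if $\gamma_i(x)=k_ix$ for all $i$. It is \emph{smooth} if every $\gamma_i$ is continuous on $\R$ and $C^\infty$ on some neighborhood of $0$.
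\end{definition}

The best response to linear policies is linear, so the linear equilibria are those counted in \cite{SOK}. For $N=2$ and $a>0$, the quintic found there is, up to a positive factor,
\begin{equation*}
g(k)=k^2(k-a)^2\left(2ak-a^2+2(1+\sigma_2-\sigma_1)\right)+\sigma_2^2(k-a)^2-(1+\sigma_1)^2k^2 .
\end{equation*}
Let $\Delta_g$ be its discriminant, computed with $|a|$ if $a<0$. The main theorem of \cite{SOK} states that there are between one and three linear equilibria, at most two if $\Delta_g=0$, and exactly one if $\Delta_g<0$.

For linear equilibria the sign of $a$ is immaterial. This is not automatic for nonlinear ones, because the substitution $x_t\mapsto(-1)^tx_t$ preserves stationarity only for odd policies. We therefore allow both signs.

\section{CHARACTERIZING THE NASH EQUILIBRIA}

The first subsection collects the facts that we need on linear equilibria. The second shows that every smooth equilibrium is tangent to a linear one, and derives an equation for the difference.

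\subsection{A system for the linear equilibria}

By scalar LQR theory, the linear equilibria correspond to the solutions $p\in(0,\infty)^N$ of
\begin{equation}\label{eq:ric}
p_i=\sigma_i+\lambda^2p_i(1+p_i),\qquad \lambda=\frac{a}{1+\bar p},\qquad \bar p=\sum_jp_j .
\end{equation}
The gains are $k_i=\lambda p_i$, the closed loop is $x_{t+1}=\lambda x_t$, and the costs are $p_ix_0^2$. In particular,
\begin{equation}\label{eq:pbound}
1+p_i<\lambda^{-2}.
\end{equation}
Changing the sign of $a$ changes the signs of $\lambda$ and $k$ and preserves $p$. For $a>0$, system \eqref{eq:ric} is equivalent to
\begin{equation}\label{eq:lin}
k_i+\frac{\sigma_i}{k_i}=\frac1\lambda-\lambda,\qquad \lambda+\sum_ik_i=a,\qquad \lambda,k_i>0 .
\end{equation}
We parametrize its solutions as in \cite{NSM,CBZ}. Define $\lambda_*\in(0,1)$ by $1/\lambda_*-\lambda_*=2\max_i\sqrt{\sigma_i}$. For $t\in(0,\lambda_*]$, let $\kappa_i^-(t)\le\kappa_i^+(t)$ be the roots of $\kappa^2-(1/t-t)\kappa+\sigma_i$. For $S\subseteq[N]$, let $k^S(t)$ have entries $\kappa_i^+(t)$ for $i\in S$ and $\kappa_i^-(t)$ otherwise, and set $F_S(t)=t+\one^\top k^S(t)$. The solutions of \eqref{eq:lin} are the vectors $k^S(\lambda)$ with $F_S(\lambda)=a$.

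We claim no novelty for the statement of the next lemma, whose upper bound is due to \cite{NSM}. We include a short proof, parts of which are used later.

\begin{lemma}\label{lem:count}
The number of linear equilibria is between $1$ and $2^N-1$. It equals $1$ if $|a|\le1$.
\end{lemma}
\begin{proof}
Assume $a>0$. On the open simplex $\Omega=\{k: k_i>0,\ \lambda:=a-\sum_ik_i>0\}$, the solutions of \eqref{eq:lin} are the critical points of
\begin{equation}\label{eq:Psi}
\Psi(k)=\frac12\Big(\lambda^2-\sum_ik_i^2\Big)-\log\lambda-\sum_i\sigma_i\log k_i .
\end{equation}
Since $\Psi\to+\infty$ at the boundary, it has a minimizer. If $a\le1$, every solution satisfies $k_i<1-\lambda<(1/\lambda-\lambda)/2$, so $S=\emptyset$. As $F_\emptyset$ is strictly increasing, the solution is unique.

Let $a>1$ and $G(\lambda)=\prod_{S}(a-F_S(\lambda))$. This product is symmetric in each pair $\kappa_i^\pm$, so it is a polynomial in $\lambda$ and $1/\lambda$. As $\lambda\to0$ we have $\kappa_i^+\sim1/\lambda$ and $\kappa_i^-\to0$, so $G$ has a pole of order $2^N-1$ at $0$. For $\lambda=e^{\im\omega}$, the roots are $\im\big(-\sin\omega\pm\sqrt{\sin^2\omega+\sigma_i}\big)$. Each factor then describes a closed curve with real part $a-\cos\omega>0$. By the argument principle, $G$ has exactly $2^N-1$ zeros in $0<|\lambda|<1$, counted with multiplicity.

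Distinct equilibria with the same closed loop $\lambda_0$ annihilate disjoint sets of factors. If $\lambda_0<\lambda_*$, the factors are analytic at $\lambda_0$. If $\lambda_0=\lambda_*$, each equilibrium annihilates at least two factors, each of size $O(|\lambda-\lambda_0|^{1/2})$. In both cases the number of these equilibria is at most the multiplicity of $\lambda_0$.
\end{proof}

\subsection{A functional equation for the smooth equilibria}

To a linear equilibrium we attach the matrix
\begin{equation*}
T=\diag(p)-c\one^\top,\qquad c_i=\frac{p_i(1+p_i)}{1+\bar p}.
\end{equation*}
Given any equilibrium, let $f(x)=ax-\sum_i\gamma_i(x)$, and let $V_i(x)$ be the cost of agent $i$ from $x$. This agent can move the state from $x$ to any $z$ and then return to her policy. Hence,
\begin{equation}\label{eq:bell}
V_i(x)\le\sigma_ix^2+(f(x)+\gamma_i(x)-z)^2+V_i(z)\quad\text{for all } z,
\end{equation}
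with equality at $z=f(x)$. In particular,
\begin{equation}\label{eq:foc}
\gamma_i(x)=\tfrac12V_i'(f(x))\quad\text{whenever $V_i$ is differentiable at $f(x)$.}
\end{equation}

\begin{lemma}\label{lem:local}
At a smooth equilibrium, each $V_i$ is $C^\infty$ near $0$, and $p_i=V_i''(0)/2$ and $\lambda=f'(0)$ solve \eqref{eq:ric}. Set $w_i(y)=V_i(y)-p_iy^2$, and let $\phi$ be the local inverse of $f$. Then $w(y)=O(|y|^3)$ and, near $0$,
\begin{equation}\label{eq:F}
w(\phi(y))=w(y)+yTw'(y)+Q(w'(y)),\qquad \phi(y)=\frac y\lambda+\frac{\one^\top w'(y)}{2a},\tag{F}
\end{equation}
where the components of $Q$ are quadratic forms.
\end{lemma}
\begin{proof}
Finite costs imply $x_t\to0$ and $\gamma_i(x_t)\to0$. Thus $\gamma_i(0)=f(0)=V_i(0)=0$. Taking $z=0$ in \eqref{eq:bell} gives $\sigma_ix^2\le V_i(x)\le Cx^2$ near $0$. The iterates of $f$ therefore satisfy $\sigma_i\sum_{t\le n}f^t(x)^2\le Cx^2$ for every $n$. Dividing by $x^2$ and letting $x\to0$ gives $\sigma_i\sum_{t\le n}\lambda^{2t}\le C$, so $|\lambda|<1$.

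Choose a compact interval centered at $0$ on which the policies are $C^\infty$ and $|f'|\le\rho<1$. On this interval, $f^t$ and each of its derivatives are $O(\rho^t)$. This is clear for orders $0$ and $1$. For order $j\ge2$, the chain rule and induction on $j$ give
\begin{equation*}
\|(f^{t+1})^{(j)}\|_\infty\le\rho\|(f^t)^{(j)}\|_\infty+C_j\rho^{2t},
\end{equation*}
which proves the claim. Hence the series $V_i=\sum_t\big(\sigma_i(f^t)^2+(\gamma_i\circ f^t)^2\big)$ converges with all its derivatives. Moreover, $V_i'(0)=0$ and $p_i\ge\sigma_i$.

By \eqref{eq:foc}, $y=f(x)$ satisfies $ax=y+\frac12\sum_jV_j'(y)$ for small $x$. This gives $a=\lambda(1+\bar p)$, so $\lambda\neq0$, and it gives the formula for $\phi$. The equality case of \eqref{eq:bell} reads
\begin{equation*}
V_i(\phi(y))=\sigma_i\phi(y)^2+\tfrac14V_i'(y)^2+V_i(y).
\end{equation*}
Its terms of order $y^2$ give \eqref{eq:ric}. Subtracting them gives \eqref{eq:F}, with $Q_i(\zeta)=\zeta_i^2/4-(p_i-\sigma_i)(\one^\top\zeta)^2/(4a^2)$.
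\end{proof}

Suppose that the first nonzero Taylor coefficient of $w$ has order $m\ge3$. Since $Q(w')=O(|y|^{2m-2})$ and $2m-2>m$, equation \eqref{eq:F} implies
\begin{equation}\label{eq:taylor}
\lambda^{-m}w^{(m)}(0)=(I+mT)\,w^{(m)}(0).
\end{equation}
This motivates the following notion.

\begin{definition}
A linear equilibrium is \emph{resonant} if $\lambda^{-m}=1+m\mu$ for some integer $m\ge3$ and some eigenvalue $\mu$ of $T$. For fixed $\sigma_1,\dots,\sigma_N$, we denote by $\cE$ the set of $a\neq0$ for which some linear equilibrium is resonant.
\end{definition}

\section{COUNTING THE SMOOTH NASH EQUILIBRIA}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Consider a scalar LQ game with $N\ge2$ agents, $a\neq0$ and $\sigma_1,\dots,\sigma_N>0$.
\begin{enumerate}
\item If $a\notin\cE$, then every smooth Nash equilibrium is linear. In particular, there are between $1$ and $2^N-1$ smooth Nash equilibria.
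\item The set $\cE$ is finite. It is empty if $\max_i\sigma_i\ge7/5$.
\item Suppose that $a>0$ or $N=2$. If there are at most two linear Nash equilibria, then there are no other smooth ones. In particular, the smooth Nash equilibrium is unique if $0<a\le1$.
\item Let $N=2$. There are at most two smooth Nash equilibria when $\Delta_g=0$, and exactly one when $\Delta_g<0$.
\end{enumerate}
\end{theorem}

Before the proof, we compare the theorem with earlier work. The results of \cite{SOK,NMSM,NSM,CBZ} count equilibria within an $N$-dimensional family of policies. Statements 1 and 2 show that, for all but finitely many $a$, the undiscounted counts are exhaustive in an infinite-dimensional class. The algorithms of \cite{SOK,CBZ} then find all smooth equilibria. Statement 4 strengthens the last two statements of the main theorem of \cite{SOK} under the same hypotheses.

For analytic policies, Statement 1 would follow from \eqref{eq:taylor}. The main issue is to exclude flat solutions of \eqref{eq:F}. A direct contraction argument does not apply, because each iteration of \eqref{eq:F} loses a derivative. In the variable $-\log|y|$, equation \eqref{eq:F} is a differential equation with state-dependent delay, and flat solutions are its so-called small solutions. These are studied in \cite{Henry} for linear autonomous equations and in \cite{Garab} for cyclic feedback systems. Equation \eqref{eq:F} is of neither type. We use Carleman's method, with weights chosen away from the spectrum in the spirit of \cite{AN}.

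\begin{remark}
For the finitely many $a\in\cE$, we do not know whether nonlinear smooth equilibria exist. The proof shows that any such equilibrium is tangent at $0$ to a resonant linear one.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

We prove three lemmas and then the theorem.

\paragraph{Spectrum of $T$} For a linear equilibrium, set $\nu=(\lambda^{-2}-1)/2$.

\begin{lemma}\label{lem:spec}
The following statements hold.
\begin{enumerate}
\item The matrix $T$ is diagonalizable over $\R$. One eigenvalue lies in $(-1,0)$, and the others lie in $[\min_ip_i,\max_ip_i]$.
\item If $T$ has an eigenvalue larger than $\nu$, then the game has at least three linear equilibria. For $N=2$, at most one linear equilibrium has this property.
\end{enumerate}
\end{lemma}
\begin{proof}
\underline{Proof of statement 1):} The matrix $T$ is similar to the symmetric matrix $\diag(p)-\sqrt c\,\sqrt c^{\,\top}$, where the square root is taken entrywise. By interlacing, all its eigenvalues but the smallest lie in $[\min_ip_i,\max_ip_i]$. The smallest is negative because
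\begin{equation}\label{eq:det}
\det T=\Big(1-\sum_i\frac{c_i}{p_i}\Big)\prod_ip_i=\frac{1-N}{1+\bar p}\prod_ip_i<0 .
\end{equation}
It exceeds $-1$ because $\sum_ic_i/(1+p_i)<1$, which makes $\diag(\one+p)-\sqrt c\,\sqrt c^{\,\top}$ positive definite.

\underline{Proof of statement 2):} We may assume $a>0$. At an equilibrium, the Hessian of \eqref{eq:Psi} is $2H$, where
\begin{equation*}
H=\diag(\nu/p_i-1)+(1+\nu)\one\one^\top .
\end{equation*}
The matrix $K=\diag(p)-pp^\top/(1+\bar p)$ is positive definite, and multiplying out gives
\begin{equation*}
\nu I-T=\diag(p)\,HK\diag(p)^{-1}.
\end{equation*}
By Sylvester's law of inertia, the eigenvalues of $H$ and those of $\nu I-T$ have the same signs. Under our hypothesis, $H$ has a negative eigenvalue, and $p_i>\nu$ for some $i$.

The mean of $\kappa_j^\pm(\lambda)$ is $\lambda\nu$. Thus $p_j\ge\nu$ means $k_j=\kappa_j^+$, and $p_j>\nu$ means $k_j>\kappa_j^-$. Suppose that $p_j\ge\nu$ and that $p_l>\nu$ for some $l\neq j$. Then $F_{\{j\}}(\lambda)<a$, while $F_{\{j\}}(t)\to\infty$ as $t\to0$. So there is an equilibrium $k^{\{j\}}(t)$ with $t<\lambda$. Different $j$ give different equilibria, since $t<\lambda_*$. This produces two further equilibria, unless $i$ is the only index with $p_i>\nu$ and at most one index has $p_j=\nu$.

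In that remaining case, $H$ is positive definite on the hyperplane where the $i$th coordinate vanishes. The equilibrium is then a nondegenerate zero of $\nabla\Psi$ with local degree $-1$. The total degree of $\nabla\Psi$ on $\Omega$ is $1$. Indeed, multiply the quadratic part of \eqref{eq:Psi} by a factor decreasing from $1$ to $0$. The critical points stay in a compact subset of $\Omega$, because the gradient of the logarithmic part blows up at the boundary. At the end there is a single critical point, a nondegenerate minimum. Next, a minimizer of $\Psi$ is an isolated critical point by Lemma \ref{lem:count}, and an isolated critical point that is a local minimum has local degree $1$ \cite{Amann}. A third critical point must therefore exist.

If $N=2$, every equilibrium with an eigenvalue above $\nu$ has local degree $-1$, since the other eigenvalue of $T$ is negative. Two of them and a minimizer would exhaust the bound of Lemma \ref{lem:count} and give total degree $-1$, which is impossible.
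\end{proof}

\paragraph{A weighted estimate} Fix a linear equilibrium, and define
\begin{equation*}
(Lv)(y)=v(y/\lambda)-v(y)-yTv'(y),\qquad \|v\|_n=\sup_{y\ne0}|y|^{-n}|v(y)| .
\end{equation*}
The point of the next lemma is that its constant does not depend on $n$.

\begin{lemma}\label{lem:carl}
There are $C_0$ and $n_0$ such that $\|v\|_n\le C_0\|Lv\|_{n+2}$ for every integer $n\ge n_0$ and every flat $v\in C^\infty(\R,\R^N)$ supported in $[-1,1]$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:spec}, we can diagonalize $T$ and assume that $v$ is scalar and $T=\mu\neq0$. Since $L$ preserves parity, we can also assume that $v$ is even or odd. With $\tau=-\log|\lambda|>0$ and $U(s)=v(e^s)$,
\begin{equation*}
(Lv)(e^s)=\pm U(s+\tau)-U(s)-\mu U'(s),
\end{equation*}
where the minus sign occurs when $\lambda<0$ and $v$ is odd. For real $\xi$, the function $e^{-\xi s}U(s)$ is in the Schwartz class. Multiplying its Fourier transform by $\chi(\xi+\im\omega)$, where
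\begin{equation*}
\chi(z)=\pm e^{\tau z}-1-\mu z,
\end{equation*}
gives the Fourier transform of $e^{-\xi s}(Lv)(e^s)$. We claim that for every large $n$ there is $\xi\in[n,n+1]$ with
\begin{equation}\label{eq:symbol}
\int_\R|\chi(\xi+\im\omega)|^{-2}\,d\omega\le C,
\end{equation}
where $C$ is independent of $n$. By symmetry it suffices to consider $\omega\ge0$.

The function $b(\omega)=|1+\mu(\xi+\im\omega)|$ is convex and increasing there. For large $\xi$ we have $b(0)\le e^{\tau\xi}/2$, so there is a unique $\omega_\xi>0$ with $b(\omega_\xi)=e^{\tau\xi}$. It is continuous in $\xi$, and satisfies $\omega_\xi\le e^{\tau\xi}/|\mu|$ and $\omega_\xi\sim e^{\tau\xi}/|\mu|$. By convexity, every chord of $b$ with an endpoint at $\omega_\xi$ has slope at least $(b(\omega_\xi)-b(0))/\omega_\xi\ge|\mu|/2$. Hence,
\begin{equation}\label{eq:far}
|\chi(\xi+\im\omega)|\ge|b(\omega)-b(\omega_\xi)|\ge\tfrac12|\mu|\,|\omega-\omega_\xi| .
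\end{equation}
Let $z_\xi=\xi+\im\omega_\xi$. The phase $\tau\omega_\xi-\arg(1+\mu z_\xi)$ is continuous in $\xi$. Its second term is bounded, so for large $n$ it increases by more than $2\pi$ on $[n,n+1]$. We can therefore choose $\xi\in[n,n+1]$ with $1+\mu z_\xi=\mp e^{\tau z_\xi}$. For $|\omega-\omega_\xi|\le1/\tau$ and large $n$, we get
\begin{equation*}
|\chi(\xi+\im\omega)|\ge e^{\tau\xi}\,|e^{\im\tau(\omega-\omega_\xi)}+1|-|\mu|/\tau\ge1 .
\end{equation*}
Together with \eqref{eq:far}, this proves \eqref{eq:symbol}.

Both $U(s)$ and $(Lv)(e^s)$ vanish for $s\ge0$. Fourier inversion, the Cauchy--Schwarz inequality and Plancherel's theorem now give
\begin{equation*}
\|v\|_n\le\sup_se^{-\xi s}|U(s)|\le C\,\|e^{-\xi s}(Lv)(e^s)\|_{L^2}\le C\,\|Lv\|_{n+2}\,\|e^s\|_{L^2(-\infty,0)} ,
\end{equation*}
as required.
\end{proof}

\paragraph{Unique continuation} We now transfer the estimate to the nonlinear equation.

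\begin{lemma}\label{lem:flat}
If the function $w$ of Lemma \ref{lem:local} is flat, then the equilibrium is linear.
\end{lemma}
\begin{proof}
\underline{Size of $Lw$:} Let $R=w\circ\phi$ and $\tilde y=f(y/\lambda)$, for small $y$. By \eqref{eq:F},
\begin{equation*}
Lw(y)=R(\tilde y)-R(y)+Q(w'(y)),\qquad |R'(y)|\le C(|w'(y)|+|w''(y)|).
\end{equation*}
Also, $|\tilde y-y|=|f(y/\lambda)-f(\phi(y))|\le C|w'(y)|$. Since $R''$ is bounded, Taylor's formula yields
\begin{equation*}
|Lw(y)|\le C(|w'(y)|+|w''(y)|)^2 .
\end{equation*}
Set $M(y)=\max_{|x|\le|y|}|w(x)|$. The Landau--Kolmogorov inequality on a half-line \cite{KZ} states that $\|h^{(j)}\|_\infty\le C\|h\|_\infty^{1-j/8}\|h^{(8)}\|_\infty^{j/8}$ for $0<j<8$, with an absolute constant. For $y>0$, apply it on $(-\infty,y]$ to the components of $w|_{[0,y]}$ extended by zero, which are $C^\infty$ by flatness. Argue symmetrically for $y<0$. This gives $|w'(y)|+|w''(y)|\le CM(y)^{3/4}$. Since $M(y)\le C|y|^6$, we conclude that, near $0$,
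\begin{equation}\label{eq:small}
|Lw(y)|\le CM(y)^{3/2}\le C_1|y|^3M(y).
\end{equation}

\underline{Vanishing near the origin:} Fix a small $\delta>0$ with $C_0C_1\delta\le1/2$. Let $v\in C^\infty(\R,\R^N)$ be supported in $[-1,1]$ and equal to $w$ for $|y|\le\delta/|\lambda|$. For $|y|\le\delta$, we have $Lv=Lw$ and $M(y)\le|y|^n\|v\|_n$. Elsewhere, $Lv$ is bounded. Lemma \ref{lem:carl} and \eqref{eq:small} give
\begin{equation*}
\|v\|_n\le C_0C_1\delta\|v\|_n+C\delta^{-n-2},
\end{equation*}
with $C$ independent of $n$. The norm $\|v\|_n$ is finite by flatness, so $|v(y)|\le2C\delta^{-2}(|y|/\delta)^n$. Letting $n\to\infty$ shows that $w=0$ on $(-\delta,\delta)$.

\underline{Extension to $\R$:} Whenever $V_j(z)=p_jz^2$ near $z=f(x)$ for all $j$, equation \eqref{eq:foc} gives $\gamma_i(x)=p_if(x)$. Then $f(x)=\lambda x$ and $\gamma_i(x)=\lambda p_ix$. So the policies are linear near $0$. Suppose that the largest interval $[-\bar x,\bar x]$ on which they are linear is bounded. It is invariant under $f$, so $V_j(z)=p_jz^2$ on it. Since $|f(\pm\bar x)|<\bar x$ and $f$ is continuous, the same observation applies to all $x$ near $\pm\bar x$. This contradicts maximality.
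\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}} It remains to combine the lemmas and locate the resonances.

\begin{proof}
\underline{Proof of statement 1):} Take a smooth equilibrium. The linear equilibrium given by Lemma \ref{lem:local} is not resonant, so $w$ is flat by \eqref{eq:taylor}. Lemmas \ref{lem:flat} and \ref{lem:count} give the claim.

\underline{Proof of statement 2):} Consider a resonance $\lambda^{-m}=1+m\mu$, and let $\varrho=1/|\lambda|>1$. The function $\beta\mapsto(\varrho^\beta-1)/\beta$ is strictly increasing for $\beta>0$. If $\mu>0$, Lemma \ref{lem:spec} and \eqref{eq:pbound} give
\begin{equation}\label{eq:pos}
\nu<\frac{\varrho^3-1}{3}\le\frac{\varrho^m-1}{m}=\mu<\varrho^2-1,
\end{equation}
and hence $\varrho<1+\sqrt3$. If $\mu<0$, then $\lambda^{-m}$ must be negative, so $a<0$ and
\begin{equation}\label{eq:neg}
\varrho^m+1=m|\mu|<m,
\end{equation}
and hence $\varrho<2$. In both cases,
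\begin{equation*}
2\max_i\sqrt{\sigma_i}\le\varrho-1/\varrho<(3+\sqrt3)/2,
\end{equation*}
so $\max_i\sigma_i<(6+3\sqrt3)/8<7/5$. In both cases we also have $\lambda_*^{-m}\le\varrho^m\le1+7m$, which leaves finitely many values of $m$.

Fix such an $m$, a set $S$ and a sign. For $t\in(0,\lambda_*]$, the data $\lambda=\pm t$ and $p=k^S(t)/t$ define a linear equilibrium of the game with $a=\pm F_S(t)$. Every linear equilibrium arises in this way. The function $t\mapsto\det((\lambda^{-m}-1)I-mT)$ is semialgebraic, and real analytic on $(0,\lambda_*)$. By the bounds on $\varrho$, it does not vanish for small $t$. Its zero set is thus semialgebraic with empty interior, hence finite. Each zero contributes one value of $a$, so $\cE$ is finite.

\underline{Proof of statement 3):} Case \eqref{eq:neg} requires $a<0$. It is also impossible for $N=2$. Indeed, by \eqref{eq:det}, Lemma \ref{lem:spec} and \eqref{eq:pbound}, the negative eigenvalue then satisfies
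\begin{equation*}
|\mu|\le\frac{\max_ip_i}{1+\bar p}<1-\lambda^2\le2\log\varrho .
\end{equation*}
So \eqref{eq:neg} would give $\varrho^m<2\log\varrho^m$, which is false. Under either hypothesis, a resonance therefore satisfies \eqref{eq:pos}, and Lemma \ref{lem:spec} yields at least three linear equilibria. If there are at most two, then $a\notin\cE$ and Statement 1 applies. The case $0<a\le1$ follows from Lemma \ref{lem:count}.

\underline{Proof of statement 4):} By \cite{SOK}, there are at most two linear equilibria if $\Delta_g=0$, and exactly one if $\Delta_g<0$. Statement 3 completes the proof.
\end{proof}

\section{NONLINEAR EXAMPLES}

This section shows that the smoothness at the origin in Theorem \ref{thm:main} cannot be lowered to a fixed finite order.

\begin{theorem}\label{thm:ex}
Among the games with $N=2$ and $\sigma_1=\sigma_2>0$, there exist:
\begin{enumerate}
\item for every integer $n\ge1$, a game with exactly three smooth Nash equilibria and a continuum of nonlinear Nash equilibria of class $C^n$ on $\R$;
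\item a game with $0<a<1$, exactly one smooth Nash equilibrium, and a continuum of nonlinear Nash equilibria.
\end{enumerate}
In both cases the nonlinear policies are globally Lipschitz, and $C^\infty$ on $\R\setminus\{0\}$.
\end{theorem}

We parametrize the games by $\tau>0$ and $p\in(0,e^{2\tau}-1)$, setting
\begin{equation*}
a=e^{-\tau}(1+2p),\qquad \sigma_1=\sigma_2=\sigma=p-e^{-2\tau}p(1+p)>0 .
\end{equation*}
Then $p_1=p_2=p$ and $\lambda=e^{-\tau}$ solve \eqref{eq:ric}, and $T$ has eigenvalues $p$ and $-p/(1+2p)$. We replace the constants $p_i$ with functions $P_i$ of the logarithm of the state.

\begin{lemma}\label{lem:ver}
Let $P_1,P_2\in C^1(\R)$ be bounded with bounded derivatives, and set $\theta=\log((1+P_1+P_2)/a)$. Suppose that $\inf P_i>0$, $P_i'\ge-1/4$ and $\inf\theta>0$. Then the following two systems, for $i=1,2$ and $s\in\R$, are equivalent:
\begin{gather}
P_i(s)^2+\sigma e^{2\theta(s)}=2\int_0^{\theta(s)}e^{2r}P_i(s+r)\,dr,\label{eq:int}\\
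P_i'=\frac{W_i}{W_1+W_2-1}-1-P_i,\qquad W_i(s)=\frac{e^{\theta(s)}\big(P_i(s+\theta(s))-\sigma\big)}{aP_i(s)}.\label{eq:dde}
\end{gather}
If they hold, set $\pi_i(y)=yP_i(\log|y|)$, $\pi_i(0)=0$, and $\phi(y)=(y+\pi_1(y)+\pi_2(y))/a$. Then the policies $\gamma_i=\pi_i\circ\phi^{-1}$ form a Nash equilibrium. They are globally Lipschitz, and $C^\infty$ on $\R\setminus\{0\}$. If $(P_1,P_2)$ is not constant, its translates give a continuum of nonlinear equilibria.
\end{lemma}
\begin{proof}
Each $\pi_i$ is Lipschitz with $\pi_i'\ge-1/4$, so $\phi$ is an increasing bi-Lipschitz bijection. Let $V_i(x)=2\int_0^x\pi_i$. Multiplied by $y^2=e^{2s}$, equation \eqref{eq:int} becomes
\begin{equation}\label{eq:val}
V_i(\phi(y))=\sigma\phi(y)^2+\pi_i(y)^2+V_i(y).
\end{equation}
Both sides vanish at $0$, so \eqref{eq:val} is equivalent to its derivative, $1+\pi_i'=W_i(1+\pi_1'+\pi_2')$. Summing over $i$ gives $(W_1+W_2-1)(1+\pi_1'+\pi_2')=1$, and \eqref{eq:dde} follows from $\pi_i'=P_i+P_i'$. Conversely, summing \eqref{eq:dde} gives the same product identity, and hence the derivative of \eqref{eq:val}. By induction, \eqref{eq:dde} shows that $P_i\in C^\infty$.

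Let $x=\phi(y)$ and $j\neq i$. Then $ax-\gamma_j(x)=y+\pi_i(y)$. The function $z\mapsto(y+\pi_i(y)-z)^2+V_i(z)$ is convex and stationary at $z=y$. With \eqref{eq:val}, this gives \eqref{eq:bell} for $f=\phi^{-1}$, with equality at $z=f(x)$. Along any deviation of finite cost we have $V_i(x_t)\to0$, so summing \eqref{eq:bell} shows that the cost is at least $V_i(x_0)$. The policy $\gamma_i$ attains this value, because $|f(x)|\le e^{-\inf\theta}|x|$.

Finally, the policies determine $f$, and hence $P_1$ and $P_2$, which are constant if the policies are linear. A nonconstant continuous function has a continuum of distinct translates.
\end{proof}

We now prove Theorem \ref{thm:ex}. For the first statement we treat \eqref{eq:int}, for small $\tau$, as a perturbation of a logistic equation. Long-wave approximations of this kind are used for lattice equations in \cite{FP}.

\begin{proof}
\underline{Proof of statement 1):} Let $\alpha=n+1/2$, $\beta=\alpha+2$ and $p=(e^{\beta\tau}-1)/\beta$. For small $\tau$ we have $p<e^{2\tau}-1$.

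\textbf{Smooth equilibria.} The symmetric linear equilibrium has the eigenvalue $p>\nu$. It is not resonant, because $a>0$ and $\beta$ is not an integer. By Lemmas \ref{lem:count} and \ref{lem:spec}, there are exactly two other linear equilibria, and neither satisfies \eqref{eq:pos}. So $a\notin\cE$, and there are exactly three smooth equilibria.

\textbf{Reduction.} Write $P_{1,2}=p+(1+2p)\varepsilon\pm D$, so that $\theta=\tau+\log(1+2\varepsilon)$. The sum and the difference of the equations \eqref{eq:int} give the equivalent system
\begin{align}
D(s)^2&=2p\varepsilon(s)-\varepsilon(s)^2+2(1+2p)\int_0^{\theta(s)} e^{2r}\varepsilon(s+r)\,dr,\label{eq:even}\\
\big(p+(1+2p)\varepsilon(s)\big)D(s)&=\int_0^{\theta(s)} e^{2r}D(s+r)\,dr.\label{eq:odd}
\end{align}
We use the submultiplicative norm $\|h\|_*=\sup|h|+\tau\operatorname{Lip}(h)$. The set $X=\{\eta:\R\to\R,\ \|\eta\|_*\le1\}$ is convex, and compact for locally uniform convergence. For $\eta\in X$, let $E$ solve
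\begin{equation*}
E'=\ell E,\qquad \ell=2\alpha-4E+\eta,\qquad E(0)=1/4 .
\end{equation*}
Since $\ell\ge2\alpha-2>0$ whenever $E\le1/4$, the solution is global, and
\begin{equation}\label{eq:E}
0<E\le(2\alpha+1)/4,\qquad E(s)\le e^{(2\alpha-2)s}/4\quad\text{for }s\le0 .
\end{equation}
Set $\varepsilon=\tau^2E$, and define $D>0$ by \eqref{eq:even}, whose right side is positive for small $\tau$. Equation \eqref{eq:odd} then becomes $Z=0$, where
\begin{equation*}
Z(s)=\frac1{\tau^2}\left(\int_0^{\theta(s)}e^{2r}\frac{D(s+r)}{D(s)}\,dr-p-(1+2p)\varepsilon(s)\right).
\end{equation*}

\textbf{Expansion of $Z$.} We write $\cO(\tau^j)$ for a function of $s$ whose norm $\|\cdot\|_*$ is at most $C\tau^j$, uniformly in $\eta\in X$, $r\in[0,2\tau]$ and small $\tau$. Thus $E$ and $\ell$ are $\cO(1)$, $\varepsilon'$ and $\theta'$ are $\cO(\tau^2)$, and $\theta=\tau+2\tau^2E+\cO(\tau^4)$. Two rules follow directly from the definition of the norm:
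\begin{itemize}
\item if $h=\cO(1)$, then $\int_s^{s+r}h$ and $\int_s^{s+\theta(s)}h$ are $\cO(\tau)$;
\item if $h(\cdot,r)=\cO(\tau^j)$, then $\int_\tau^{\theta(s)}h(s,r)\,dr=\cO(\tau^{j+2})$.
\end{itemize}
Define the operators
\begin{equation*}
Ah(s)=\int_0^1h(s+\tau\rho)\,d\rho,\qquad Bh(s)=\int_0^1\rho\,h(s+\tau\rho)\,d\rho .
\end{equation*}
We have $e^{2r}E(s+r)/E(s)=\exp(2r+\int_s^{s+r}\ell)=1+\cO(\tau)$. Hence \eqref{eq:even} and its derivative give
\begin{equation*}
D^2/\varepsilon=4\tau+\cO(\tau^2),\qquad (D^2)'/\varepsilon=2\tau(I+A)\ell+\cO(\tau^2).
\end{equation*}
Therefore $\psi:=D'/D=\frac14(I+A)\ell+\cO(\tau)$. The integrand in $Z$ equals $1+2r+\int_s^{s+r}\psi+\cO(\tau^2)$, and its derivative in $s$ equals $\psi(s+r)-\psi(s)+\cO(\tau)$. We insert these expressions in $Z$ and in its exact derivative. Since $p=\tau+\beta\tau^2/2+\cO(\tau^3)$, we obtain
\begin{equation*}
Z=E-\alpha/2+(A-B)\psi+\cO(\tau),\qquad \tau Z'=(A-I)\psi+\cO(\tau).
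\end{equation*}
Let $\Lambda=(I-B)(I+A)$. This operator fixes constants, and $\Lambda E=E+\cO(\tau)$ because $E'$ is bounded. Consequently,
\begin{equation}\label{eq:key}
4(Z-\tau Z')=4E-2\alpha+\Lambda\ell+\cO(\tau)=\Lambda\eta+\cO(\tau).
\end{equation}

\textbf{Fixed point.} We view $A$ and $B$ as convolutions with measures, normed by total variation. Then $\|B\|=1/2$, so $\|(I-B)^{-1}\|\le2$. After rescaling by $\tau$, the measure $(I-A)^2$ consists of a unit atom, the density $\rho-2$ on $[0,1]$, and the density $2-\rho$ on $[1,2]$. Its norm is $3$. Writing $I+A=2(I-\frac12(I-A))$, the Neumann series gives $\|(I+A)^{-1}\|\le4$. Thus $\Lambda^{-1}$ is a convolution with a measure of total variation at most $8$.

By \eqref{eq:key}, the map $\eta\mapsto\eta-4\Lambda^{-1}(Z-\tau Z')$ has values $\cO(\tau)$. Fix $\tau$ so small that it maps $X$ into $X$. The map is continuous. Indeed, locally uniform convergence of $\eta$ implies that of $E$, $D$, $Z$ and their first derivatives. Since $Z-\tau Z'$ is uniformly bounded, dominated convergence handles $\Lambda^{-1}$. The Schauder--Tychonoff theorem gives a fixed point. There $Z=\tau Z'$ and $Z$ is bounded, so $Z=0$.

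The resulting $P_i$ solve \eqref{eq:int}. They satisfy $|P_i-p|+|P_i'|\le C\tau^{3/2}$ and $\theta\ge\tau$, so Lemma \ref{lem:ver} applies for small $\tau$. The pair is not constant, since $D>0$ and $D(s)\to0$ as $s\to-\infty$.

\textbf{Regularity at the origin.} By \eqref{eq:E}, $P_i-p=O(e^{(\alpha-1)s})$ as $s\to-\infty$. The right side of \eqref{eq:dde} is a smooth function of the values of $P_1,P_2$ at $s$ and at $s+\theta(s)$, and it vanishes when they all equal $p$. So $P_i'$ obeys the same bound. Differentiating \eqref{eq:dde} repeatedly extends the bound to all derivatives. Hence the $j$th derivative of $\pi_i(y)-py$ is $O(|y|^{\alpha-j})$ as $y\to0$. Since $\alpha>n$, the functions $\pi_i$, $\phi^{-1}$ and $\gamma_i$ are $C^n$ on $\R$. The same holds for every translate of $(P_1,P_2)$.

\underline{Proof of statement 2):} We use the Hopf bifurcation theorem for state-dependent delays, due to Eichmann and Sieber \cite[Section 3]{Sieber}, in the following special case. Consider a scalar equation
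\begin{equation*}
\dot Y(t)=\Xi\big(Y(t),Y(t-\theta(Y(t),\mu)),\mu\big),
\end{equation*}
with $\Xi$ and $\theta>0$ smooth near a smooth branch of constant solutions. Suppose that at $\mu_0$ the linearization has a pair of simple nonzero imaginary roots and no other root on the imaginary axis. Suppose also that this pair crosses the axis with nonzero speed. Then there are nonconstant periodic solutions arbitrarily close to the constant one, for parameters arbitrarily close to $\mu_0$.

Take $\tau=1$ and $P_1=P_2$, and use $\mu=-p/(1+2p)$ as the parameter. With $t=-s$, system \eqref{eq:dde} has the above form. Its linearization at $P_i=p$ has the solution $e^{(z-2)s}$ exactly when
\begin{equation*}
e^z=1+\mu z,
\end{equation*}
so the imaginary axis corresponds to $\operatorname{Re}z=2$. Along $z=2+\im\omega$, the continuous argument of $(e^z-1)/z$ tends to infinity with $\omega$. Hence there are arbitrarily large $\omega$ for which $\mu_0=(e^z-1)/z$ is real and negative, and
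\begin{equation*}
(e^2-1)/|z|\le|\mu_0|\le(e^2+1)/|z| .
\end{equation*}
Take such an $\omega$ large. Then $p>0$ is small and $a=(1+2p)/e<1$. The root $z$ is simple, since $|e^z|>|\mu_0|$. The only roots with real part $2$ are $z$ and $\bar z$, because $|1+\mu_0z|=e^2$ determines $|\operatorname{Im}z|$. The crossing speed is nonzero, because
\begin{equation*}
\operatorname{Re}\Big[\Big(\frac{dz}{d\mu}\Big)^{-1}\Big]=\operatorname{Re}\frac{e^z-\mu_0}{z}=\mu_0+\frac{2(1-\mu_0)}{|z|^2}<0 .
\end{equation*}
We obtain a game with $0<a<1$ and a nonconstant periodic solution of \eqref{eq:dde} as close to $p$ as we wish. Its derivative is small by \eqref{eq:dde}, so Lemma \ref{lem:ver} gives a continuum of nonlinear equilibria. The smooth equilibrium is unique by Statement 3 of Theorem \ref{thm:main}.
\end{proof}

\section{CONCLUSION}

We examined whether the restriction to linear feedback loses equilibria in undiscounted scalar discrete-time LQ games with positive weights. Among continuous policies that are $C^\infty$ near the origin, it loses none, except possibly at finitely many values of the state coefficient. For two agents, the discriminant conditions of \cite{SOK} hold in this class without exception. Our examples show that no fixed finite order of differentiability gives the same conclusion for all games. Whether nonlinear smooth equilibria exist at the resonant values remains open.

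\end{document}
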